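# Dimension Detection by Local Moments and the Density of Sphere Packings

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Wang and Wu showed that principal component analysis (PCA) of an adaptive neighborhood finds the dimension $k$ of a manifold from an $(\epsilon,\delta)$-sampling. Their guarantees need both $\epsilon$ and the fraction of outliers to be exponentially small in $k$. We ask whether these exponentials are real, and we determine them. Let $c_0=\epsilon/\delta>1$ and $\Lambda_k=(2c_0)^k\Delta_k$, where $\Delta_k$ is the optimal density of a sphere packing in $\mathbb R^k$. Up to factors polynomial in $k$, PCA can tell dimension $k$ from $k+1$ if and only if $\epsilon\leqslant\Lambda_k^{-1/2}$. For moments of any even order $t\leqslant k$, the critical value is $\Lambda_k^{-1/t}$. The obstruction is a pair of neighborhoods of different dimensions whose moments agree exactly. Once $\epsilon$ is polynomially small, the largest fraction of outliers that any algorithm can tolerate is $\min\{1,1/(\epsilon\Lambda_k)\}$ up to a factor $O(k^2)$. A polynomial-time algorithm attains this bound.

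## 1 Introduction

**Background.** Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected manifold of positive dimension without boundary. The *local feature size* $f(a)$ of $a\in\mathcal M$ is its distance from the medial axis. This function is 1-Lipschitz. We call $P\subset\mathcal M$ an *$(\epsilon,\delta)$-sampling* if every $a\in\mathcal M$ has a sample within distance $\epsilon f(a)$, and distinct samples satisfy $\|p-q\|\geqslant\delta f(p)$. One usually assumes a constant bound $c_0$ on $\epsilon/\delta$. We fix $c_0>1$ and take $\delta=\epsilon/c_0$, which includes all larger $\delta$.

Let $\rho(p)$ be the distance from $p$ to its nearest neighbor in $P$. The directed and undirected *adaptive neighborhoods* of $p$ are
$$DN(p,c)=\{q\in P:\|p-q\|\leqslant c\rho(p)\},\qquad N(p,c)=\{q\in P:\|p-q\|\leqslant c\max\{\rho(p),\rho(q)\}\}.$$
The *moments up to order $t$* of a neighborhood are the sums $\sum_q g(q-p)$ over its points, where $g$ is a monomial of degree at most $t$. For $t=2$ they determine its size, mean and covariance matrix, which is everything that PCA uses.

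**Previous work.** Dey et al. [6] detected the dimension of an $(\epsilon,\delta)$-sampling from its Voronoi cells. Giesen and Wagner [8] introduced adaptive neighborhoods and fitted flats to them under the maximum distance. Cheng, Wang and Wu [4] obtained a much faster algorithm from local PCA, a method that goes back to Fukunaga and Olsen [7].

The constants in [4] are exponential. Substituting them shows that the proof needs $\epsilon<(10^4c_0^3)^{-k}$. The eigenvalue threshold is $2^{-\Theta(k)}$, and the permitted fraction of outliers among $n$ points is $2^{-\Theta(k)}/\log n$. Yet the experiments in [4], run for $k\leqslant5$, succeed with the threshold $1/4$ and about ten percent outliers. One might therefore suspect that the exponentials come only from the analysis.

Later work moved to other sampling models. Cheng and Chiu [3] treat Poisson samples. Lim, Oberhauser and Nanda [15] give explicit guarantees for local PCA on independent samples with a Lipschitz density, and Kim, Rinaldo and Wasserman [13] study minimax rates for random samples. Dey, Fan and Wang [5] use local homology and allow Hausdorff noise. For $(\epsilon,\delta)$-samplings we know of no earlier lower bound on the density that PCA needs, and no determination of how the tolerable fraction of outliers depends on $k$.

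**Our results.** The answers involve the single quantity
$$\Lambda_k=(2c_0)^k\Delta_k .$$
For large $k$ it lies between $c_0^k$ and $(1.33c_0)^k$ [9]. See [14, 17] for recent improvements of the bounds on $\Delta_k$.

Say that *order $t$ suffices at $(c,\epsilon_0)$* if some function of the moments of $DN(p,c)$ up to order $t$ decides correctly between dimensions $k$ and $k+1$, at every point $p$ of every $(\epsilon,\delta)$-sampling with $\epsilon\leqslant\epsilon_0$. We require $c\geqslant26$ and the locality condition $c\epsilon_0\leqslant1$. Both are weaker than the assumptions in [4]. Let $\epsilon_t(k)$ be the supremum of such $\epsilon_0$, over all choices of $c$. Theorem 4.1 shows that, for even $t$ with $2\leqslant t\leqslant k$,
$$\frac1C\Big(\frac tk\Big)^2\Lambda_k^{-1/t}\;\leqslant\;\epsilon_t(k)\;\leqslant\;Ck^7\Lambda_k^{-1/t}.$$
The upper bound also holds for $N(p,c)$. Thus PCA needs an exponentially small $\epsilon$, whatever rule is applied to the covariance matrix. On the other hand, $\epsilon\leqslant(1.2\sqrt{c_0})^{-k}$ is enough for large $k$. Moments of order $\Theta(k)$ are necessary and sufficient for an $\epsilon_0$ that is independent of $k$.

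Theorem 5.1 treats the noise model of [4] for $\epsilon\leqslant1/(Ck^3)$. An outlier fraction of $Ck^2/(\epsilon\Lambda_k)$ can make the dimension ambiguous. A polynomial-time algorithm tolerates a fraction $\min\{1/10,\,1/(Ck^2\epsilon\Lambda_k)\}$. So it is the *product* of $\epsilon$ and the outlier fraction that must be exponentially small.

Both lower bounds exploit the same fact. One part of a sampling can be a densest packing while the rest is a thin covering. A packed hyperplane can then outnumber the surrounding space by a factor of about $\Lambda_k$.

**Outline.** Section 2 provides the packings and coverings, and Section 3 flattens the sample locally. Section 4 studies moments and Section 5 studies outliers. Section 6 lists what remains open.

## 2 Packings and coverings

Throughout, $K$ is an integer that is sufficiently large in terms of $c_0$. In the proofs, constants hidden in $O(\cdot)$ depend on $c_0$ but not on $K$. The letter $C$ denotes a constant that may depend on both and may change between occurrences. A dimension is *large* if it exceeds such a constant.

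We write $B(x,r)$ for a closed ball and $V_j$ for the volume of the unit ball in $\mathbb R^j$. We use the standard bounds $V_{j+1}/V_j\leqslant\min\{2,\sqrt{2\pi/(j+1)}\}$ and $V_j/V_{j+1}=O(\sqrt j)$. A set is *$s$-separated* if its pairwise distances are at least $s$. The first lemma uses only familiar averaging arguments.

**Lemma 2.1**

(i) *Every bounded measurable $\Omega\subset\mathbb R^j$ contains an $s$-separated set of at least $2^j\Delta_j\operatorname{vol}(\Omega)/(V_js^j)$ points.*

(ii) *An $s$-separated subset of a ball of radius $R$ in $\mathbb R^j$ has at most $2^j\Delta_j(1+R/s)^j$ points.*

(iii) *$\Lambda_j\geqslant c_0^j$ and $\Lambda_{j+1}\leqslant6c_0\Lambda_j$.*

*Proof.* For (i), intersect $\Omega$ with the centers of a randomly translated periodic packing of balls of radius $s/2$. The density can be taken arbitrarily close to $\Delta_j$, and the count is an integer.

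Consider (ii). Call the set $X$ and put $v=V_j(R+s)^j$. Drop independent uniform translates of the ball, each carrying its copy of $X$, into a large flat torus of volume $U$. Keep a point if it is farther than $R+s$ from the centers of all earlier balls. The kept points are $s$-separated. Their expected number is $|X|\sum_{i\geqslant0}(1-v/U)^i=|X|U/v$. Hence $|X|V_j(s/2)^j/v\leqslant\Delta_j$.

The first part of (iii) is (ii) with $R=0$. For the second, apply (i) to the cylinder $B(0,R)\times[0,s/\sqrt{j+1}]\subset\mathbb R^{j+1}$. The resulting points project to an $s\sqrt{j/(j+1)}$-separated subset of the base. Apply (ii) and let $R\to\infty$ to get $\Delta_{j+1}\leqslant\frac12\sqrt{e(j+1)}\,(V_{j+1}/V_j)\Delta_j\leqslant3\Delta_j$. □

Put $\gamma=c_0^{-1/2}$. Call $Y$ an *$r$-cover* of a space if $Y$ is $\gamma r$-separated and every point $a$ of the space is within distance $r$ of $Y\setminus\{a\}$.

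We use the following *repair* of a $\gamma r$-separated set in a connected space. First delete the points that have no other point within distance $r$. Then, as long as the region at distance more than $r$ from the set is nonempty, add a point on its boundary. Each added point is at distance exactly $r$ from the current set. If some point survives the deletion and the uncovered region is bounded, the process ends with an $r$-cover.

The next lemma adapts the random coverings of Rogers [16]. Related lattice results are due to Butler [2]. Let $\mathbb T^j=\mathbb R^j/2\pi\mathbb Z^j$ and $\vartheta_j=41j\ln j$.

**Lemma 2.2** *For large $j$ and $r\leqslant1$, the torus $\mathbb T^j$ has an $r$-cover with at most $\vartheta_j(2\pi/r)^j/V_j$ points.*

*Proof.* Let $\mu$ be the uniform probability measure and let $b$ be the measure of a ball of radius $r$. Put $\tau=r/j$ and take a maximal $\tau$-separated set $Z$, so that $|Z|\leqslant(2j)^j/b$. For $z\in Z$, the shell $A_z=\{y:\tau<\|y-z\|<r-\tau\}$ has measure between $b/4$ and $b$.

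Draw $T=\lceil40j\ln j/b\rceil$ independent uniform points $x_i$. Keep $x_i$ if it is at distance at least $\gamma r$ from all earlier ones. Call $z$ *bad* if $A_z$ contains no kept point.

The variables $\xi_i=\mu(A_z\cap B(x_i,\gamma r))/(\gamma^jb)$ are independent, lie in $[0,1]$, and have mean at most $b$. So $\mathbb Ee^{\xi_i}\leqslant e^{2b}$, and for large $j$,
$$\operatorname{Prob}\Big(\sum\xi_i\geqslant\gamma^{-j}/8\Big)\leqslant\exp(2Tb-\gamma^{-j}/8)\leqslant j^{-5j}.$$
While the partial sum is below $\gamma^{-j}/8$, the next point lands in $A_z$ and is kept with conditional probability at least $b/8$. Thus $z$ is bad with probability at most $j^{-5j}+(1-b/8)^T\leqslant2j^{-5j}$. Fix an outcome with at most $5^{-j}/b$ bad points, and repair the kept set.

A point within $\tau$ of a good $z$ has a kept point, other than itself, within distance $r$. So each deleted point is within $\tau$ of a bad point, and the uncovered region lies within $2r$ of the bad points. That region has measure less than 1, so some point survives. The added points are $r$-separated, so there are at most $5^j$ of them per bad point. The total is at most $T+1/b\leqslant\vartheta_j/b$. □

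## 3 Projection onto the tangent space

We recall the noise model of [4] here so that one lemma serves both cases. Write $\bar q$ for the point of $\mathcal M$ nearest to $q$. A finite set $P\subset\mathbb R^d$ is an *$(\epsilon,\delta,\sigma)$-noisy-sampling* if it has a subset $Q$ of *non-outliers* such that:

- $|P\setminus Q|\leqslant\sigma|P|$;
- $\|q-\bar q\|\leqslant\epsilon^2f(\bar q)$ for all $q\in Q$;
- every $a\in\mathcal M$ has some $q\in Q$ with $\|a-\bar q\|\leqslant\epsilon f(a)$;
- $\|p-q\|\geqslant\delta f(\bar p)$ for distinct $p,q\in Q$.

An $(\epsilon,\delta)$-sampling is the case $P=Q\subset\mathcal M$.

Let $\mathcal T_a$ be the affine tangent space at $a\in\mathcal M$. We use two estimates from [8], stated as Lemmas 4.1 and 4.2 in [4]. If $b\in\mathcal M$ and $x\in\mathcal T_a$ are at distance less than $f(a)/4$ from $a$, then
$$\operatorname{dist}(b,\mathcal T_a)\leqslant\frac{\|a-b\|^2}{2f(a)},\qquad\operatorname{dist}(x,\mathcal M)\leqslant\frac{2\|a-x\|^2}{f(a)}.\tag{1}$$

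**Lemma 3.1** *Let $j=\dim\mathcal M$, $p\in Q$ and $F=f(\bar p)$. Let $\pi$ be the orthogonal projection onto $\mathcal T_{\bar p}$, identified with $\mathbb R^j$ so that $\pi(p)=0$. Let $\alpha\geqslant10\epsilon$ be sufficiently small in terms of $c_0$, and put $Q_\alpha=Q\cap B(p,\alpha F)$.*

(i) *$f(\bar q)=(1\pm O(\alpha))F$ for $q\in Q_\alpha$.*

(ii) *$\|\pi(q)-\pi(q')\|\geqslant(1-O(\alpha))\|q-q'\|$ for $q,q'\in Q_\alpha$.*

(iii) *Every $x\in\mathbb R^j$ with $\|x\|\leqslant\alpha F/2$ is within $(1+O(\alpha))\epsilon F$ of $\pi(Q_\alpha)$.*

(iv) *$\rho(p)\leqslant3\epsilon F$.*

*Proof.* The Lipschitz property gives $\|\bar q-\bar p\|\leqslant2\alpha F$ for $q\in Q_\alpha$, and hence (i).

Take $b\in\mathcal M\cap B(\bar p,2\alpha F)$ and a unit tangent vector $v$ at $b$. By (1), both $b$ and $b+\alpha Fv$ lie within $O(\alpha^2F)$ of $\mathcal T_{\bar p}$. So $v$ makes an angle $O(\alpha)$ with $\mathcal T_{\bar p}$. By (1) at $b$, the same holds for every chord of $\mathcal M\cap B(\bar p,2\alpha F)$. For distinct $q,q'\in Q_\alpha$, the vector $q-q'$ differs from $\bar q-\bar q'$ by $O(\epsilon^2F)=O(\alpha)\|q-q'\|$. This proves (ii).

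The angle bound shows that $\pi$ is an open map on the part of $\mathcal M$ interior to $B(\bar p,2\alpha F/3)$. By (1), the points of $\mathcal M$ on the boundary sphere project outside $B(0,\alpha F/2)$. The image therefore contains $B(0,\alpha F/2)$, by connectedness. The sampling condition at a preimage of $x$ gives (iii). For (iv), apply (iii) and (ii) with $\|x\|=1.1\epsilon F$. □

## 4 Dimension detection by moments

We first show that the moments have a gap when $\epsilon$ is small. We then build two samples that share a crowded hyperplane, and move the crowd slightly until their moments coincide.

### 4.1 Bounds of generalized eigenvalues

For even $t\geqslant2$, with sums taken over $q\in DN(p,c)$, define
$$S=\sum_q\|q-p\|^t,\qquad\lambda_i=\max_{\dim E=i}\ \min_{u\in E,\ \|u\|=1}\ \sum_q\langle q-p,u\rangle^t ,$$
where $E$ ranges over linear subspaces. These are functions of the moments of order $t$. For $t=2$ they are the trace and the eigenvalues of the covariance matrix about $p$.

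**Lemma 4.1** *Let $P$ be an $(\epsilon,\delta)$-sampling of a $j$-manifold. Suppose that $0<\eta\leqslant1$, $c\geqslant K/\eta$ and $c\epsilon\leqslant\eta/K$. Then*
$$\lambda_{j+1}\leqslant(2c\epsilon)^tS,\qquad\lambda_j\geqslant\Big(\frac{\eta}{200}\Big)^t\frac{e^{-2\eta j}}{\Lambda_j}\,S.$$

*Proof.* Put $F=f(p)$ and $R=c\rho(p)\in[c\delta F,3c\epsilon F]$. Every subspace of dimension $j+1$ contains a unit normal vector $u$. By (1), $|\langle q-p,u\rangle|\leqslant2c\epsilon\|q-p\|$. This gives the first bound.

Apply Lemma 3.1 with $\alpha=2R/F$. Both $\alpha$ and $\epsilon F/R$ are $O(\eta/K)$. The projected neighborhood is $(1-O(\alpha))\delta F$-separated, so Lemma 2.1(ii) gives
$$S\leqslant|DN(p,c)|\,R^t\leqslant e^{\eta j}\Lambda_j\Big(\frac R{\epsilon F}\Big)^jR^t.$$

Let $u$ be a unit tangent vector and put $\kappa=\sqrt\eta/10$. Consider the cylinder of points $x\in\mathbb R^j$ with $2\kappa R\leqslant\langle x,u\rangle\leqslant3\kappa R$ that lie within $(1-\eta/4)R$ of the axis $\mathbb Ru$. It is contained in $B(0,(1-\eta/6)R)$. By Lemma 3.1(ii) and (iii), it is covered by balls of radius $(1+O(\alpha))\epsilon F$ about projections of points $q\in DN(p,c)$ with $\langle q-p,u\rangle\geqslant\kappa R$.

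Comparing volumes, there are at least $\frac\kappa2e^{-\eta j}(R/(\epsilon F))^j$ such points. Hence $\lambda_j/S\geqslant\frac12\kappa^{t+1}e^{-2\eta j}/\Lambda_j$. Finally, $\frac12\kappa^{t+1}\geqslant(\eta/200)^t$. □

### 4.2 A crowded hyperplane

In this subsection and the next, assume that $k$ is large, $c\geqslant26$ and $c\epsilon\leqslant1/K$. Regard $\mathbb R^k\subset\mathbb R^{k+1}\subset\mathbb R^{k+2}$ as coordinate subspaces. Put
$$\ell=\max\{\delta,\,c\epsilon/k^4\},\qquad r=(1-\ell)\epsilon,\qquad s=(1+\ell)\delta,$$
$$R=cr,\qquad w=\ell^2/K,\qquad m=k^2c^{k+1}.$$
Then $\ell\leqslant1/K$, $k\ell\leqslant k\epsilon+1$ and $s\leqslant\gamma r$. Let $B=B(0,R)\subset\mathbb R^{k+1}$.

**Lemma 4.2** *There is a constant $C_1$ with the following property. If $H=\Lambda_ke^{-5k\epsilon}/(C_1ck^2)$ is at least 1, there are sets $X,Y_0\subset\mathbb R^k$ and $Y_1\subset\mathbb R^{k+1}$ such that, for $i=0,1$:*

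(i) *$X$ and $Y_i$ are disjoint, and their union is $s$-separated. Every $a\in\mathbb R^{k+i}$ is within $r$ of $Y_i\setminus\{a\}$.*

(ii) *The origin belongs to $Y_i$, and its nearest neighbor in $Y_i$ is at distance exactly $r$.*

(iii) *$|Y_0\cap B|=|Y_1\cap B|\leqslant m$ and $|X|\geqslant Hm$.*

(iv) *$X$ lies in the shell $R/2\leqslant\|x\|\leqslant(1-1/k-\ell)R$. It is partitioned into clusters $X_1,\dots,X_J$ of diameter at most $2R/k^{5/2}$, whose convex hulls are at least $\ell$ apart. If $\ell=\delta$, the clusters are single points.*

*Proof.* Let $\Omega\subset\mathbb R^k$ be the shell in (iv). Its volume is at least $\frac12e^{-2-2k\ell}V_kR^k$.

For $j=k+i$, lift the $r$-cover of Lemma 2.2 to $\mathbb R^j$ and translate it at random. On average it has at most $\vartheta_jc^j$ points in $B$, and its $s$-neighborhood contains at most a fraction $\vartheta_j\gamma^j$ of $\Omega$. Fix a translate for which neither quantity exceeds three times its bound.

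Delete its points in $B(0,2r)$, insert the origin and one point at distance $r$ from it, and repair. Call the result $Y_i$. All changes occur in $B(0,4r)$, which is more than $s$ away from $\Omega$. The new points are $r$-separated, so there are at most $9^j$ of them. Hence $|Y_i\cap B|\leqslant m$, and (ii) holds.

Remove from $\Omega$ the $s$-neighborhoods of $Y_0$ and $Y_1$. For large $k$, at least half of its volume remains. If $\ell>\delta$, also intersect the remainder with a periodic array of cubes of side $k\ell$ and gaps $\ell$. Some translate of the array retains a fraction at least $(k/(k+1))^k\geqslant1/e$.

By Lemma 2.1(i), what is left contains an $s$-separated set $X$ with
$$|X|\geqslant\frac{e^{-2k\ell}}{4e^3}\,2^k\Delta_k\Big(\frac Rs\Big)^k\geqslant\frac{c^k\Lambda_ke^{-5k\ell}}{4e^3}\geqslant2Hm$$
for a suitable $C_1$. The clusters are the single points if $\ell=\delta$, and the parts of $X$ in the cubes otherwise. Finally, equalize the counts in (iii) by transferring at most $m$ points from $X$ to one of the $Y_i$. □

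For each cluster choose a smooth function $\chi_\nu:\mathbb R^{k+1}\to[0,1]$ that equals 1 on the convex hull of $X_\nu$ and vanishes at distance $\ell/3$ or more from it. We can arrange $\|D\chi_\nu\|=O(1/\ell)$ and $\|D^2\chi_\nu\|=O(1/\ell^2)$ in operator norm. To do so, mollify a cutoff function of the distance to the hull. The bounds are independent of $k$ because, at distance $x$ from a convex set, the distance function has Hessian at most $1/x$.

Call $\mathbf u=(u_1,\dots,u_J)$ a *displacement* if each $u_\nu\in\mathbb R^{k+1}$ has norm at most $w$. Put
$$\Psi_{\mathbf u}(x)=x+\sum_\nu\chi_\nu(x)u_\nu .$$
The supports of the $\chi_\nu$ are disjoint. So $\Psi_{\mathbf u}$ translates $X_\nu$ by $u_\nu$, and it is a diffeomorphism with $\|D\Psi_{\mathbf u}-I\|\leqslant\ell/10$ and $\|D^2\Psi_{\mathbf u}\|=O(1/K)$.

**Lemma 4.3** *For each displacement $\mathbf u$ and $i\in\{0,1\}$, some $(k+i)$-manifold in $\mathbb R^{k+2}$ has an $(\epsilon,\delta)$-sampling that contains the origin and satisfies*
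$$N(0,c)=DN(0,c)=\Psi_{\mathbf u}\big(X\cup(Y_i\cap B)\big)\subset B.$$

*Proof.* Take a smooth convex body in $\mathbb R^{k+i}\times[0,2]$ that contains $B(0,10)\times[0,2]$. For $i=1$, let $\mathcal M$ be its boundary. For $i=0$, let $\mathcal M$ be the image of its boundary under $\Psi_{\mathbf u}$. Adding an ambient coordinate does not change $f$, so we work in $\mathbb R^{k+i+1}$.

Over $B(0,9)$, the manifold consists of a flat top sheet at height 2 and a bottom sheet contained in $\Psi_{\mathbf u}(\mathbb R^{k+i})$. The bottom sheet is the graph of a function $\varphi$ with $|\varphi|\leqslant w$ and $\|D^2\varphi\|=O(1/K)$.

We claim that $|f(a)-1|\leqslant2w\leqslant\ell/10$ at bottom points with $\|a\|\leqslant5$. The vertical segment above $a$ contains a point equidistant from both sheets, so $f(a)\leqslant1+2w$. If $\|z-a\|<1-2w$, the points of $\mathcal M$ nearest to $z$ lie on the bottom sheet. The squared distance from $z$ to $(x,\varphi(x))$ is strictly convex in $x$, so the nearest point is unique. Thus the open ball of radius $1-2w$ about $a$ misses the medial axis, which proves the claim.

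Start with the samples $\Psi_{\mathbf u}(X\cup Y_i)\cap B(0,4)$. We have
$$(1-\ell/10)s\geqslant(1+\ell/10)\delta,\qquad(1+\ell/10)r\leqslant(1-\ell/10)\epsilon .$$
So these samples obey the separation condition, and they obey the covering condition on the bottom sheet within $B(0,3)$.

While some $a\in\mathcal M$ has no sample within $\epsilon f(a)$, add it. For every older sample $q$, the Lipschitz property gives $\|a-q\|>\epsilon f(q)/(1+\epsilon)\geqslant\delta f(q)$. The process ends with an $(\epsilon,\delta)$-sampling, and it adds nothing in $B(0,1)$.

Next, $\Psi_{\mathbf u}$ fixes the points of $Y_i$ of norm at most $r$ or more than $R-r$. It maps all other points of $X\cup Y_i$ into $\{r<\|x\|\leqslant R\}$. Indeed, if $\ell=\delta$, it fixes $Y_i$ and moves points of $X$ by at most $w\leqslant\ell R$. If $\ell>\delta$, then $\ell$ and $r$ are $O(R/k^4)$. By Lemma 4.2(iv), $\Psi_{\mathbf u}$ is then the identity outside $\{r<\|x\|<R-r\}$, so it maps this shell onto itself.

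Hence $\rho(0)=r$, and $DN(0,c)$ is as stated. A sample $q$ with $R<\|q\|<1$ still has a neighbor within $r$, so $c\rho(q)<\|q\|$. If $\|q\|\geqslant1$, Lemma 3.1(iv) gives $c\rho(q)\leqslant3c\epsilon(2+\|q\|)<\|q\|$. Therefore $N(0,c)=DN(0,c)$. □

### 4.3 Matching the moments

We obtain exact equality from a degree argument, as Bondarenko, Radchenko and Viazovska [1] did for spherical designs. We need two classical facts about a real polynomial of degree at most $t$ whose absolute value is at most 1 on a ball of radius $a$.

- Its gradient on that ball has norm at most $t^2/a$ (Kellogg [12]).
- On the concentric ball of radius $a'\geqslant a$, its absolute value is at most $(2a'/a)^t$. This is Chebyshev's growth bound, applied on lines through the center.

**Lemma 4.4** *Let $1\leqslant t\leqslant k$ and $\beta=\frac12(w/(4R))^t$. If $\beta H\geqslant8$, there are displacements $\mathbf u,\mathbf v$ such that $\Psi_{\mathbf u}(X\cup(Y_1\cap B))$ and $\Psi_{\mathbf v}(X\cup(Y_0\cap B))$ have the same moments up to order $t$.*

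*Proof.* Let $\mathcal P$ be the space of polynomials on $\mathbb R^{k+1}$ of degree at most $t$, modulo constants. Give it the norm $\|g\|=\max_Bg-\min_Bg$. Its dimension $D$ is at most $4^{k+1}$. Define a linear functional on $\mathcal P$ by
$$\Phi_{\mathbf u,\mathbf v}(g)=\sum_{x\in X\cup(Y_1\cap B)}g(\Psi_{\mathbf u}x)-\sum_{x\in X\cup(Y_0\cap B)}g(\Psi_{\mathbf v}x).$$
It is well defined because the two sums have equally many terms. We must make it zero.

Let $\|g\|=1$. The points of $Y_0$ and $Y_1$ together contribute at least $-m$. Cluster $\nu$ contributes $G_\nu(u_\nu)-G_\nu(v_\nu)$, where $G_\nu(u)=\sum_{x\in X_\nu}g(x+u)$. This contribution is linear in $g$ and has absolute value at most $|X_\nu|$.

We first show that some choice of $u_\nu,v_\nu$ makes it at least $\beta|X_\nu|$. Put $d_0=2R/k^{5/2}$. A translation of length at most $2R$ places $X_\nu$ inside $B$ and within $2d_0$ of a maximizer of $g$. Another does the same for a minimizer. Kellogg's inequality gives $\|\nabla g\|\leqslant t^2/(2R)$ on $B$. So the oscillation of $G_\nu$ on $B(0,2R)$ is at least $(1-4/\sqrt k)|X_\nu|\geqslant|X_\nu|/2$. By Chebyshev's bound, its oscillation on $B(0,w)$ is at least $\beta|X_\nu|$.

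We now make these choices continuous in $g$, sacrificing only a few clusters at a time. Identify $\mathcal P$ with $\mathbb R^D$. Choose $\theta$ so small that coordinate cubes of side $\theta$ have diameter at most $\beta/2$ in our norm.

For cluster $\nu$, discard all $g$ that have a coordinate at distance less than $\theta/(3J)$ from $\theta(\mathbb Z+\nu/J)$. What remains is a union of disjoint closed cubes. On each cube that meets the unit sphere, let $(u_\nu,v_\nu)$ be constant, equal to the choice found above for one unit vector in that cube. The contribution of the cluster is then at least $\beta|X_\nu|/2$ throughout the cube. Since $B(0,w)^2$ is compact and convex, this choice extends to a continuous map $\mathcal P\to B(0,w)^2$.

Each $g$ is discarded for at most $D$ clusters, one per coordinate. By a volume bound, a cluster has at most $(1+2d_0/s)^k\leqslant(c/4)^k$ points. So these clusters contain at most $4c^k\leqslant m$ points in all. For $\|g\|=1$ we obtain
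$$\Phi_{\mathbf u(g),\mathbf v(g)}(g)\geqslant\frac\beta2(|X|-m)-2m\geqslant\frac{\beta Hm}{2}-3m>0 .$$
Thus $g\mapsto\Phi_{\mathbf u(g),\mathbf v(g)}\in\mathbb R^D$ is a continuous vector field whose inner product with $g$ is positive on the unit sphere. It has degree one there, so it vanishes somewhere in the unit ball. □

### 4.4 The critical density

**Theorem 4.1** *Fix $c_0>1$, and let $t$ be even with $2\leqslant t\leqslant k$. There is a constant $C$, depending only on $c_0$, such that the following hold.*

(i) *Order $t$ suffices at $c=K(k+1)/t$ and $\epsilon_0=C^{-1}(t/k)^2\Lambda_k^{-1/t}$.*

(ii) *If order $t$ suffices at $(c,\epsilon_0)$, where $c\geqslant26$ and $c\epsilon_0\leqslant1$, then*
$$\epsilon_0\leqslant C\min\{c^{3/2},k^6\}\,k^{2/t}\Lambda_k^{-1/t}.$$
*This holds for both $DN(p,c)$ and $N(p,c)$.*

*Proof.* For (i), answer $k+1$ exactly when $\lambda_{k+1}>(2c\epsilon_0)^tS$. This is correct by Lemma 4.1 with $\eta=t/(k+1)$, together with $\Lambda_{k+1}\leqslant6c_0\Lambda_k$.

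Consider (ii). The bound is trivial for bounded $k$, so let $k$ be large. We have $w/(4R)\geqslant C^{-1}\epsilon\max\{1/c,\,c/k^8\}$. Also, $c^{1/t}\min\{c,k^8/c\}\leqslant\min\{c^{3/2},k^6\}$. Put
$$e_0=\min\{c^{3/2},k^6\}\,k^{2/t}\Lambda_k^{-1/t}.$$
Then $\beta H\geqslant8$ whenever $\epsilon\geqslant C_2e^{5k\epsilon/t}e_0$, for a constant $C_2$. If in addition $c\epsilon\leqslant1/K$, Lemmas 4.3 and 4.4 give neighborhoods of dimensions $k$ and $k+1$ with identical moments. In that case $\epsilon_0<\epsilon$.

Take $\epsilon=Ae_0$ for a sufficiently large constant $A$. If $c\epsilon>1/A$, then $\epsilon_0\leqslant1/c<A^2e_0$ and we are done. Otherwise put $x=k/t$. Since $k^{2/t}\leqslant3x$ and $\Lambda_k\geqslant c_0^k$,
$$\epsilon^3\leqslant(Ac)^{-2}\cdot3Ac^2xc_0^{-x}=3xc_0^{-x}/A .$$
The function $x^4c_0^{-x}$ is bounded, so $k\epsilon/t=x\epsilon\leqslant1$ for large $A$. Both conditions on $\epsilon$ then hold, and $\epsilon_0<Ae_0$. □

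We record three consequences.

First, an $\epsilon_0$ independent of $k$ is attained when $t$ is proportional to $k$. Conversely, (ii) and $c\leqslant1/\epsilon_0$ give $\epsilon_0^{5/2}\leqslant C(k/t)c_0^{-k/t}$, so such an $\epsilon_0$ forces $t=\Omega(k)$.

Second, PCA gains much even with a constant $c$, for which the running time $O(d2^{O(k)})$ of [4] is retained. Let $k$ be a large known upper bound on the dimension. Take $t=2$, $\eta=1/50$, $c=50K$ and $\epsilon_0=(1.2\sqrt{c_0})^{-k}$. We have $\Lambda_j\leqslant C(1.33c_0)^k$ for $j\leqslant k$, and $e^{\eta}\sqrt{1.33}<1.2$. By Lemma 4.1, for $\epsilon\leqslant\epsilon_0$ the number of eigenvalues above $(2c\epsilon_0)^2S$ is the dimension.

Third, the eigenvalue threshold must be exponentially small however dense the sample is. Fix $c$, let $k$ be large, and take any $\epsilon\leqslant1/(Kck)$. Use Lemma 4.3 with $i=1$ and $\mathbf u=0$. For $t=2$, the resulting sample of a $(k+1)$-manifold has $\lambda_{k+1}\leqslant mR^2$ and $\lambda_1\geqslant|X|R^2/(4k)$. Hence $\lambda_{k+1}/\lambda_1\leqslant Cck^3/\Lambda_k$.

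## 5 Noisy case

If the points off a crowded hypersurface are few enough to pass for outliers, no algorithm can find the dimension. We show that this construction is optimal up to a polynomial factor. Let $n=|P|$.

### 5.1 An ambiguous sample

**Lemma 5.1** *Let $k$ be large, $\epsilon\leqslant1/k$ and $Ck^2/(\epsilon\Lambda_k)\leqslant\sigma<1$. Some $P\subset\mathbb R^{2k+2}$ is an $(\epsilon,\delta,\sigma)$-noisy-sampling of both a $k$-manifold and a $(k+1)$-manifold.*

*Proof.* Embed $\mathbb T^{k+1}$ as a product of unit circles, and obtain $\mathbb T^k\subset\mathbb T^{k+1}$ by fixing the last angle. Both manifolds have $f\equiv1$. Put $s=(1+1/k)\delta\leqslant\gamma\epsilon$. Euclidean distance never exceeds flat distance. Flat distance at least $s$ implies Euclidean distance at least $s(1-s^2/24)\geqslant\delta$.

Take $\epsilon$-covers $Y_0$ of $\mathbb T^k$ and $Y_1$ of $\mathbb T^{k+1}$ from Lemma 2.2. By averaging over translates, we can arrange that their flat $s$-neighborhoods contain at most a quarter of $\mathbb T^k$. Remove these neighborhoods from the cube $[0,2\pi-s]^k$. Volume at least $(2\pi)^k/2$ remains. By Lemma 2.1(i), it contains a set $X$, $s$-separated in the torus, with
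$$|X|\geqslant\frac{\Lambda_k}{2e}\cdot\frac{(2\pi/\epsilon)^k}{V_k}.$$

Each $X\cup Y_i$ is an $(\epsilon,\delta)$-sampling of $\mathbb T^{k+i}$. Let $P=X\cup Y_0\cup Y_1$. For either manifold, the fraction of outliers is at most $(|Y_0|+|Y_1|)/|X|=O(k^{3/2}\log k/(\epsilon\Lambda_k))$. □

### 5.2 Robust spacing

From now on, $P$ is an $(\epsilon,\delta,\sigma)$-noisy-sampling of a $k$-manifold, where $k\geqslant1$ and $\epsilon\leqslant(K(k+1))^{-3}$.

One outlier can shorten many nearest neighbor distances by a constant factor, which would cost us an exponential factor in volume. We therefore use a different local scale. Scan the pairs of $P$ by increasing distance, and match a pair if both of its points are still unmatched. Let $\ell(p)$ be the length of the pair containing $p$, or $\infty$ if there is none. Define
$$s(p)=\min\{\ell(p),\,3\rho(p)\}.$$
Call $p$ *regular* if $p\in Q$ and $s(p)\geqslant\delta f(\bar p)$.

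**Lemma 5.2** *Distinct $p,q\in P$ satisfy $\|p-q\|\geqslant\min\{s(p),s(q)\}$. Every $p\in Q$ has $s(p)\leqslant9\epsilon f(\bar p)$. At least $(1-3\sigma)n$ points are regular.*

*Proof.* Once the pair $p,q$ has been scanned, one of its points is matched. This gives the first claim. The second follows from Lemma 3.1(iv).

A non-outlier with $\ell(p)<\delta f(\bar p)$ is matched to an outlier, so there are at most $\sigma n$ of these. A non-outlier with $3\rho(p)<\delta f(\bar p)$ has an outlier in $B(p,\delta f(\bar p)/3)$. These balls are disjoint, so there are again at most $\sigma n$. The outliers themselves account for the last $\sigma n$. □

### 5.3 Algorithmic results

The algorithm asks whether the points near $p$ can carry a $j$-dimensional amount of evenly spread mass. Comparing two scales is a standard idea in dimension estimation; see Kégl [11]. Here we also cap the mass of each point, so that faking a dimension takes many outliers.

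For $j\geqslant1$ and $p\in P$, put $a=Kj$, $L=1/(a\epsilon)$ and $h=h(p)=c_0s(p)$. We say that $p$ *passes test $j$* if there are weights $\omega_q\in[0,1]$, supported on $P\cap B(p,Lh)$, such that
$$\sum_q\omega_q\geqslant\frac{L^j}2,\qquad\sum_{q\in B(y,ah)}\omega_q\leqslant2a^j\quad\text{for all }y\in P.\tag{2}$$
This is a linear program.

> SPREADDIM$(P,\epsilon,c_0)$:
>
> 1. Compute $s(p)$ for all $p\in P$.
> 2. For $j=1,2,\dots$, count the points that pass test $j$.
> 3. At the first $j$ for which at most $n/2$ points pass, output $j-1$.

For $j\leqslant k+1$ we have $L\geqslant a^2$. At a regular point $p$, with $F=f(\bar p)$, we have $\epsilon F\leqslant h\leqslant9c_0\epsilon F$. In the next three proofs we use Lemma 3.1 with $\alpha=4Lh/F=O(1/a)$. Note that $(1\pm O(1/a))^j=1\pm O(1/K)$.

**Lemma 5.3** *Every regular point passes tests $1,\dots,k$.*

*Proof.* Take a $j$-dimensional ball in the tangent space, centered at the origin, of radius $(1-O(1/a))Lh$. By Lemma 3.1(ii) and (iii), for a suitable implied constant each of its points is within $h'=(1+O(1/a))h$ of the projection of some $q\in Q\cap B(p,Lh)$. We take $h'\geqslant h$. Assign each point of the ball to the nearest such projection.

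Let $\omega_q$ be the $j$-volume assigned to $q$, divided by $V_jh'^j$. Then $\omega_q\leqslant1$, and the total weight is $(1-O(1/K))L^j$. All points assigned to samples in $B(y,ah)$ lie within $ah+h'$ of $\pi(y)$. So that ball has weight at most $(a+1)^j\leqslant2a^j$. □

**Lemma 5.4** *If a regular point $p$ passes test $k+1$, then $B(p,Lh)$ contains at least $L^{k+1}/4$ outliers.*

*Proof.* Take weights that satisfy (2), and let $W$ be the total weight of the non-outliers. For each $z\in\mathbb R^k$ with $\|z\|\leqslant(L+a)h$, Lemma 3.1(iii) gives $y\in Q_\alpha$ with $\|\pi(y)-z\|\leqslant2h$. By Lemma 3.1(ii), for a suitable $r'=(1-O(1/a))ah$, every weighted non-outlier that projects into $B(z,r')$ lies in $B(y,ah)$. These points have total weight at most $2a^{k+1}$.

Integrating over $z$ gives $Wr'^k\leqslant2a^{k+1}((L+a)h)^k$. Since $L\geqslant a^2$, it follows that $W\leqslant4aL^k\leqslant L^{k+1}/4$. The outliers carry the remaining weight, and each carries at most 1. □

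**Lemma 5.5** *At most $Ck^2\sigma\epsilon\Lambda_kn$ regular points pass test $k+1$.*

*Proof.* Fix an outlier $o$, and let $U$ be the set of regular points $p$ with $o\in B(p,Lh(p))$. Choose $p_0\in U$ with the largest $h$. Then $U\subset B(p_0,2Lh(p_0))$, so Lemma 3.1 at $p_0$ applies to all of $U$.

By Lemmas 3.1(i) and 5.2, the values $s(p)$ on $U$ lie within a constant factor of each other. Split $U$ into $O(k)$ classes of the form $s\leqslant s(p)<(1+1/k)s$. By Lemma 5.2, such a class is $s$-separated. Its projection is $(1-O(1/a))s$-separated and lies within $(1+1/k)c_0Ls$ of $\pi(o)$. By Lemma 2.1(ii), the class has at most
$$2^k\Delta_k\big(1+(1+O(1/k))c_0L\big)^k=O(\Lambda_kL^k)$$
points. Thus $|U|=O(k\Lambda_kL^k)$.

Sum over the outliers and apply Lemma 5.4. The number of regular points that pass is $O(\sigma nk\Lambda_k/L)$, and $1/L=K(k+1)\epsilon$. □

**Theorem 5.1** *Fix $c_0>1$. There is a constant $C$, depending only on $c_0$, such that the following hold for all $k\geqslant1$ and $\epsilon\leqslant1/(Ck^3)$.*

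(i) *If $\sigma\leqslant\min\{1/10,\ 1/(Ck^2\epsilon\Lambda_k)\}$, then* SPREADDIM *outputs $k$ on every $(\epsilon,\delta,\sigma)$-noisy-sampling of a $k$-manifold. It runs in $O(dn^2)+n^{O(1)}$ time, and it does not need to know $k$, $\sigma$ or $\Delta_k$.*

(ii) *If $Ck^2/(\epsilon\Lambda_k)\leqslant\sigma<1$, no algorithm distinguishes dimensions $k$ and $k+1$ on all $(\epsilon,\delta,\sigma)$-noisy-samplings.*

*Proof.* By Lemmas 5.2 and 5.3, at least $0.7n$ points pass each test $j\leqslant k$. By Lemma 5.5, for large $C$ at most $0.1n$ regular points pass test $k+1$, so at most $0.4n$ points pass it in all. After computing the distances, the algorithm solves $(k+1)n$ linear programs with $0/1$ matrices of size $O(n)\times n$. Each takes polynomial time [10], and $k\leqslant n$ by Lemma 3.1(iii). This proves (i).

Part (ii) is Lemma 5.1 for large $k$. For bounded $k$ it is vacuous once $C$ is large. □

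In particular, for large $k$, ten percent of the points may be arbitrary outliers at the density assumed in [4]. The price is a slower algorithm.

## 6 Conclusion

The density required by PCA, the density required by higher moments, and the tolerable fraction of outliers are all governed by $(2c_0)^k\Delta_k$. Finding their numerical exponents is therefore the asymptotic sphere packing problem. For example,
$$\limsup_{k\to\infty}\epsilon_2(k)^{-2/k}=c_0\limsup_{k\to\infty}2\Delta_k^{1/k}.$$
This stays bounded away from 1 as $c_0\to1$ if and only if the bound $\Delta_k\geqslant2^{-k}$ can be improved exponentially in infinitely many dimensions.

We have not optimized the polynomial factors. The endpoint $c_0=1$ is not covered, because Lemma 2.2 needs $\gamma<1$. The lower bound for moments concerns a worst-case point and one neighborhood of it, as does the noiseless guarantee in [4]. We leave open the density needed by methods that combine the moments of many neighborhoods.
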